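# Beyond Split-Sample Extrapolation: What Overlapping Fits Reveal in Distributed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

*Bias removal of every order from one split pattern, and two lower bounds for arbitrary aggregation of the fits*

**Abstract**

Each of $K$ workers fits a likelihood on its block of $m=N/K$ observations and on sub-blocks, using $r$ sample sizes in all. Linear extrapolation of these fits is first-order equivalent to the centralized estimator when $K=o(N^{1-1/(2r)})$. We ask how far this one-round exponent can be raised when the coordinator may apply any function to the fits. The models are smooth, of fixed dimension $p$, possibly misspecified, and have nondegenerate scores; $K$ is at most polynomial in $m$. First, the doubling pattern with $p+3$ levels supports every exponent below one, through a rule that does not use the likelihood. Second, the half-block pattern has optimal exponent $3/4$ in every dimension. For $p=1$ this gives a complete classification: $1/2$ without splitting, $3/4$ with halves, and $1$ for every other pattern. Third, for nested patterns and $p\ge 11r+5$, the optimal exponent lies between $1-1/(2r)$ and $1-1/(8r+5)$. The number of doubling levels needed to support all exponents is therefore of order $p$. Both lower bounds use misspecified models that vary with $N$, and the last uses an ill-conditioned Hessian.

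**Keywords:** distributed estimation, generalized jackknife, misspecification, minimax lower bound, Kac–Rice formula

**JEL Classification:** C13, C14, C55

## 1. Introduction

The generalized jackknife cancels one bias term for each additional sample size. Boucher (2026) uses it in distributed likelihood estimation. Workers extrapolate over $r$ sample sizes, the coordinator averages, and $q$ Newton rounds follow. The result is first-order equivalent to the centralized maximum likelihood estimator (MLE) $\hat\theta_N$ when $K=o(N^{1-1/(2^{q+1}r)})$, also under misspecification. That paper proves the exponent sharp for its own construction.

Extrapolation exploits only the expectations of the local fits. These fits overlap, and the coordinator could observe $K$ independent copies of their joint behaviour. It could thus learn how the fits on several sub-blocks combine into the fit on their union. We determine how much that information is worth. We keep the same local fits, upload all of them, allow any aggregation rule, and use no Newton round.

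**Contributions.** All statements concern the regular models of Section 3, with $K$ at most polynomial in $m$.

1. *Every order from a fixed pattern* (Theorem 1). With $p+3$ doubling levels, for every $R$ there is a rule $T_N$ such that
$$T_N-\hat\theta_N=O_p\Big(m^{-R}+\frac1{m\sqrt K}\Big).\tag{1}$$
Extrapolation needs $R$ sample sizes for this bound. When $p=1$, the fits on a block and on its three thirds suffice for every $R$.

2. *Optimality of the half-block jackknife* (Theorem 2). No function of the full-block and half-block fits weakens the condition $K=o(N^{3/4})$.

3. *A barrier at every depth* (Theorem 3). For a nested pattern with $r$ levels and $p\ge11r+5$, no rule is uniformly $\sqrt N$-consistent once $K/N^{1-1/(8r+5)}\to\infty$. For guarantees valid in every fixed dimension, the denominator $2r$ can be raised at most to $8r+5$.

**What is not claimed.** The lower bounds concern the fits of one pattern shared by all workers. They do not cover other messages, further rounds, or a model known to be correct. Theorem 1 uploads more numbers than the jackknife does, and we claim no finite-sample advantage for it.

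Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4–6 state the results, and Section 7 discusses their limits. Complete proofs are in Appendices A–C.

## 2. Related literature and positioning

**Linear corrections.** Extrapolation in the sample size goes back to Quenouille (1956) and Schucany et al. (1971). Dhaene and Jochmans (2015) develop higher-order split versions, and Zhang et al. (2013) use one subsample correction in distributed estimation. Jiao et al. (2018) bound the bias of the $r$-size jackknife from above and below in the binomial model. Their lower bounds, like Boucher's, are for specified linear combinations.

**General aggregation.** Liu and Ihler (2014) bound the second-order loss of any function of MLEs from disjoint blocks, in correctly specified curved exponential families. Indirect inference (Gouriéroux et al., 1993) corrects an estimator by inverting a function simulated from a model. Our coordinator has no model to simulate. Salehkaleybar et al. (2021) give one-round lower bounds for arbitrary bit-limited messages and losses with Lipschitz gradients. We restrict the messages, but allow infinite precision and require bounds on all derivatives of the normalized score.

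**Table 1.** Closest results.

| Paper | Aggregation | Conclusion |
|---|---|---|
| Liu and Ihler (2014) | arbitrary, disjoint fits | second-order information loss |
| Jiao et al. (2018) | linear, $r$ sizes | bias saturates at order $r$ |
| Boucher (2026), $q=0$ | linear, $r$ sizes | exponent $1-1/(2r)$ |
| Theorem 1 | nonlinear, $p+3$ doubling levels | every exponent below $1$ |
| Theorem 2 | arbitrary, halves | optimal exponent $3/4$ |
| Theorem 3 | arbitrary, nested, $p\ge11r+5$ | exponent at most $1-1/(8r+5)$ |

**Borrowed tools.** The density of an M-estimator is a score density times a conditional mean determinant (Skovgaard, 1990). We use a formal version of this Kac–Rice identity, Abhyankar's inversion formula (see Bass et al., 1982). We also use Edgeworth expansions of the kind in Bhattacharya and Ghosh (1978), Cayley's determinant operator, and Le Cam's two-point method. The identification step extends the classical fact that a quasi-arithmetic mean determines its generator up to an affine map.

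**Gap.** We know of no earlier model-free rule that removes bias of arbitrary order using only fits at a fixed set of sample sizes. Nor do we know of an earlier bound on the number of workers that holds for every function of these split fits.

## 3. Environment, protocol and assumptions

### 3.1. Fits and patterns

The observations are i.i.d. with law $P$, and $\ell(x,\theta)$ is a log-likelihood on $\Theta\subset\mathbb R^p$. The target $\theta_0$ maximizes $\mathbb E\ell(X,\theta)$. The *fit* $\hat\theta_S$ is a measurable maximizer of $\sum_{i\in S}\ell(X_i,\theta)$.

A *pattern* is a fixed list $1=s_1<\dots<s_r$ of divisors of $m$. At level $j$ each worker cuts its block into $s_j$ contiguous equal sub-blocks. The finest sub-blocks are called *atoms*. A pattern is *nested* if $s_j$ divides $s_{j+1}$ for each $j$. The *doubling* pattern is $(1,2,\dots,2^{r-1})$.

The *transcript* consists of all $K\sum_js_j$ fits, and a *rule* $T_N$ is a measurable function of it. A rule is *equivalent* if $\sqrt N(T_N-\hat\theta_N)\to0$ in probability. Throughout, $m\to\infty$ and $K\le m^A$ for an arbitrary fixed $A$.

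### 3.2. Assumptions

The model $(\ell,P)$ may depend on $N$. Put $H=-\mathbb E\nabla^2\ell(X,\theta_0)$ and $\psi=H^{-1}\nabla\ell$. A sequence of models is *regular* if the following hold with constants independent of $N$.

**Assumption 1 (Smoothness).** $\Theta$ contains a ball of fixed radius about $\theta_0$ on which $\ell(x,\cdot)$ is smooth. The matrix $H$ is positive definite and $\mathbb E\psi(X,\theta_0)=0$. For every multi-index $\beta$, each moment of the supremum of $|\partial^\beta\psi(X,\cdot)|$ over the ball is bounded.

**Assumption 2 (Nondegeneracy).** $\operatorname{Var}\psi(X,\theta_0)\succeq cI$ for some $c>0$.

**Assumption 3 (Consistency).** For all $\eta,L>0$, $\Pr(|\hat\theta_S-\theta_0|>\eta)\le C_{\eta,L}|S|^{-L}$.

Call $\alpha<1$ *attainable* if, whenever $K\le N^\alpha$, some rule is equivalent under every regular sequence. Let $\alpha^*(s,p)$ be the supremum of the attainable exponents. Extrapolation gives $\alpha^*(s,p)\ge1-1/(2r)$; see the remark after Lemma 2.

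**Lemma 1 (Two points).** *Suppose the transcript laws of two regular sequences have total variation distance tending to zero. If $\sqrt N|\theta_0^+-\theta_0^-|\not\to0$, no rule is equivalent under both. If this quantity tends to infinity, no rule is $\sqrt N$-consistent under both.*

*Proof.* Suppose $T_N$ is equivalent under both. Along subsequences on which the score covariances converge, $\sqrt N(T_N-\theta_0^+)$ and $\sqrt N(T_N-\theta_0^-)$ have centered normal limits under the same transcript law. Their deterministic difference must then tend to zero. Likewise, tightness of both forces the difference to be bounded. □

Our examples specify a criterion $\ell$, continuous on a compact $\Theta$, and two laws $P^\pm$. Any such criterion is a log-likelihood. Take a measure equivalent to $P^++P^-$ under which $\sup_\theta e^{\ell}$ has integral at most $1/2$, and put the missing mass on one extra point that is never observed.

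## 4. Bias removal of every order

Write $n=m/s_r$ for the atom size. If $g=s_r/s_j$ is an integer, each level-$j$ sub-block is a union of $g$ atoms.

**Theorem 1 (A fixed pattern suffices).** *Suppose the ratios $s_r/s_j$ include $p+1$ distinct integers that are at least $3$. Alternatively, suppose $p=1$ and $s_r\ge3$. For every integer $R\ge1$ there is a rule, not depending on $\ell$ or $P$, that satisfies (1) under every regular sequence with $K\to\infty$. Consequently $\alpha^*(s,p)=1$.*

The doubling pattern qualifies when $r\ge p+3$. The pattern $(1,2,3,4,12)$ qualifies when $p\le3$. Let $\mathcal G$ be the set of $p+1$ ratios, or $\{s_r\}$ in the scalar alternative, and let $J=2R$.

**Algorithm 1.** The degree $d_J$ and the polynomial map $\Phi$ are constructed in Appendix A. They depend only on $(p,\mathcal G,J)$.

1. Multiply all fits by $\sqrt n$.
2. For each $g\in\mathcal G$, take one union of $g$ atoms from each worker. Call its fit $c$ and the fits of its atoms $x_1,\dots,x_g$.
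3. For $1\le|\beta|<J$, regress $(c-\bar x)^\beta$ on the polynomials of degree at most $d_J$ in $(x_1,\dots,x_g)$, by least squares across workers. If a design matrix is singular, return the plain average.
4. Apply $\Phi$ to the fitted coefficients, obtaining an $\mathbb R^p$-valued polynomial $\hat b(v,t)$.
5. Start from the mean of all atom fits and iterate $t\leftarrow\operatorname{mean}_i\{x_i+\hat b(x_i-t,t)\}$ a total of $J$ times. Return $t/\sqrt n$.

*Proof sketch.* The rule learns the conditional mean of an atom's score given its fit, which yields an unbiased estimating equation. The conditional density of $c$ at $t$ is the density of the summed scores at zero, weighted by the determinant of the summed Hessians. This unknown weight must be removed.

An atom whose fit equals $t$ adds curvature but no score. With $g-3$ such atoms the density is a polynomial of degree $p$ in $g$. Its leading coefficient is the unweighted density for the other three atoms, up to a factor depending only on $t$. That density identifies the conditional score law to every order, because a polynomial with $f(v_1)+f(v_2)+f(v_3)=0$ on $v_1+v_2+v_3=0$ is linear. □

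## 5. Optimality of the half-block jackknife

With two atoms the last equation becomes $f(v)+f(-v)=0$, which every odd function satisfies. This ambiguity produces a lower bound.

**Theorem 2 (Halves).** *Let $s=(1)$ or $s=(1,2)$, so that $r=1$ or $2$, and let $p\ge1$. There are two regular sequences with the same criterion whose transcript laws have total variation distance tending to zero, and whose targets satisfy $|\theta_0^+-\theta_0^-|\ge c_Am^{-r}$. Hence a rule that is equivalent under every regular sequence exists if and only if $K=o(N^{1-1/(2r)})$.*

*Proof sketch.* Replace the score $S(t)$ of each half-block by $S(t)+\kappa S(t)^3$. The roots of the two scores and of their sum do not move. Under skewness, the root of the expected score moves by order $m^{-2}$. Appendix B realizes the transformed score as an average of i.i.d. smooth scores, with error in total variation below any prescribed power of $1/m$. □

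## 6. The price of dimension

**Theorem 3 (A barrier at every depth).** *Let the pattern be nested with $r$ levels, let $p\ge11r+5$, and suppose $K/m^{8r+4}\to\infty$. There are two regular sequences with the same criterion whose transcript laws have total variation distance tending to zero, while $\sqrt N|\theta_0^+-\theta_0^-|\to\infty$.*

*Proof sketch.* An observation enters $r$ fits. Its curvature matrix affects their density through its action on $r$ vectors and through $r$ determinants. On symmetric matrices of size $2r+1$, two laws can agree on all these quantities and still have different means. We give such curvature to rare observations. A block containing only one of them then carries no information about which law was used. Auxiliary coordinates supply noise that conceals the blocks containing several. □

**Corollary 1 (Optimal exponents).**

*(i) For $p=1$, $\alpha^*$ equals $1/2$ for $s=(1)$, $3/4$ for $s=(1,2)$, and $1$ for every other pattern.*

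*(ii) For nested patterns and $p\ge11r+5$,*
$$1-\frac1{2r}\le\alpha^*(s,p)\le1-\frac1{8r+5}.$$

*(iii) The least number $r^*(p)$ of doubling levels for which $\alpha^*=1$ satisfies $(p-5)/11<r^*(p)\le p+3$.*

*Proof.* Combine Lemma 1 with Theorems 1–3, noting that $K=m^{8r+4}$ means $K=N^{1-1/(8r+5)}$. □

## 7. Discussion and limitations

**Cost.** In Theorem 1, raising $R$ changes neither the local computation nor the upload. It raises the degree of the coordinator's regressions and the constant in (1), which may be very large.

**Conditioning.** The assumptions concern the normalized score $H^{-1}\nabla\ell$ and do not bound the condition number of $H$. The examples for Theorem 2 are well conditioned. Those for Theorem 3 give one part of the criterion a very large weight, so that the MLE behaves like a two-step estimator. We do not know whether a fixed pattern can serve all dimensions when the condition number is bounded.

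**Remaining gaps.** We do not determine the exact exponent in Corollary 1(ii), or the constant in (iii). The lower bounds are minimax statements and do not assert failure at one fixed distribution.

## 8. Conclusion

For regular models, the number of sample sizes limits the order of a linear jackknife, but need not limit other functions of the same fits. With $p+3$ doubling levels, one round supports every exponent below one. Halves alone never support more than $3/4$, and no fixed nested pattern supports all exponents in all dimensions.

# Appendices

## A. Proof of Theorem 1

The rule will be translation equivariant, so take $\theta_0=0$. Put $\epsilon=n^{-1/2}$. The rescaled score of an atom, $\epsilon\sum_i\psi(X_i,\epsilon t)$, has Taylor series
$$U(t)=Z_0-t+\sum_{|\beta|\ge1}\epsilon^{|\beta|}Z_\beta\frac{t^\beta}{\beta!}+\sum_{|\beta|\ge2}\epsilon^{|\beta|-1}a_\beta\frac{t^\beta}{\beta!},$$
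where $a_\beta=\mathbb E\partial^\beta\psi(X,0)$ and $Z_\beta=\epsilon\sum_i\{\partial^\beta\psi(X_i,0)-a_\beta\}$.

We first treat $\epsilon$ and the $Z_\beta$ as indeterminates, and work in the ring $\mathcal R=\mathbb R[Z][[\epsilon]]$. Write $F^{<J}$ for the terms of $F$ of order below $\epsilon^J$. The series $U$ has a unique root $x=Z_0+O(\epsilon)$. For $g$ atoms, $\sum_{i\le g}U_i$ has a unique root $c=\bar x+O(\epsilon)$.

**Lemma 2 (Expansion).** *Fix $J$ and $\eta,L>0$. With probability $1-O(n^{-L})$, the rescaled fits on an atom and on a union of $g$ atoms are $O(n^\eta)$, and differ from $x^{<J+1}$ and $c^{<J+1}$ by $O(\epsilon^{J+1}n^\eta)$.*

*Proof.* By the moment bounds, with this probability the finitely many relevant $Z_\beta$ are below any prescribed positive power of $n$, and the sample means of the derivative envelopes are bounded. The derivative of the average score is then within $1/2$ of $-I$ on a small fixed ball. By Assumption 3 the fit is a root in that ball. Taylor's theorem shows that the truncated root leaves a residual $O(\epsilon^{J+1}n^\eta)$ in the rescaled score. The derivative bound converts this into the stated error. □

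*Remark.* Since $K\le m^A$, the lemma holds simultaneously for all workers. On the original scale, each truncated root is a fixed polynomial in centered sample means, so its expectation is a polynomial in the inverse sample size. Boucher's argument applied to these polynomials gives (1) with $R=r$ for the extrapolation rule. For the full sample we obtain
$$\hat\theta_N=N^{-1}\sum_{i\le N}\psi(X_i,0)+O_p(N^{-1}).\tag{2}$$

For $k\ge2$, the order-$k$ cumulants of $Z$ are $\epsilon^{k-2}\kappa_k$, where $\kappa_k$ is the cumulant tensor for one observation. Expectations of polynomials in $Z$ are thus polynomials in $\epsilon$. This defines a linear map $\mathsf E:\mathcal R\to\mathbb R[[\epsilon]]$.

**Lemma 3 (Formal conditioning).** *There is a map $\Pi:\mathcal R\to\mathbb R[x][[\epsilon]]$, linear over $\mathbb R[x][[\epsilon]]$, such that $\Pi1=1$ and $\mathsf E[f(x)F]=\mathsf E[f(x)\Pi F]$ for all polynomials $f$.*

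*Proof.* Let $Z^*$ be centered Gaussian with the covariance of $Z$. The moment–cumulant relation gives
$$\mathsf EF=\mathbb E\Big[\exp\Big(\sum_{k\ge3}\epsilon^{k-2}\kappa_k(\partial)/k!\Big)F\Big](Z^*).$$
Apply this to $f(x)F$ and expand $f$ about $Z_0$. Each coefficient in $\epsilon$ is a finite sum of terms $\mathbb E[\partial^\beta f(Z_0^*)F_\beta(Z^*)]$, where the polynomials $F_\beta$ do not depend on $f$.

Condition on $Z_0^*$ and integrate by parts, using Assumption 2. This gives
$$\mathsf E[f(x)F]=\mathbb E[f(Z_0^*)q_F(Z_0^*)]$$
for a unique series of polynomials $q_F$. Uniqueness implies $q_{f(x)F}=fq_F$. Since $q_1=1+O(\epsilon)$ is invertible, $\Pi F=q_F/q_1$ has the required properties. □

For several independent atoms, apply $\Pi$ to each separately. Define
$$M_{g,\beta}(x_1,\dots,x_g)=\Pi(c-\bar x)^\beta=O(\epsilon^{|\beta|}).$$
Every coefficient constructed here and below is a universal polynomial in finitely many of the $a_\beta$, the cumulants, and the entries of $(\operatorname{Var}Z_0)^{-1}$. Fixed truncations therefore have bounded coefficients and model-independent degree bounds. Let $d_J$ bound the degrees of the $M_{g,\beta}^{<J}$ for $g\in\mathcal G$.

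Use $x$ in place of $Z_0$ as a generator of $\mathcal R$. Put
$$v=x-t,\qquad W(t)=-\nabla U(t),\qquad \bar W(t)=\Pi W(t)\big|_{x=t},\qquad V=\bar W(t)^{-1}U(t).$$
For $|\beta|\ge1$ define $\mu_\beta(v,t)=\Pi(V-v)^\beta=O(\epsilon^{|\beta|})$, and set $\mu_0=1$.

Since $U(x)=0$, we have $U(t)=W(t)v+O(|v|^2)$. Hence $V-v$ vanishes at $v=0$, and $\Pi V=v+O(|v|^2)$. It follows that
$$\mu_\beta\text{ has no constant or linear term in }v,\qquad|\beta|\ge1.\tag{3}$$

Let $\delta$ be the Dirac distribution on $\mathbb R^p$. For $e=O(\epsilon)$, write $\delta(v+e)$ for the series $\sum_\beta e^\beta\delta^{(\beta)}(v)/\beta!$. At each order in $\epsilon$, the expressions below are finite sums of polynomials times derivatives of $\delta(\sum_iv_i)$. They are distributions in $v_1$ that depend smoothly on the other variables, so those variables may be set to particular values. Put $\sigma=v_1+v_2+v_3$.

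**Lemma 4 (Removing the determinant).** *Let $\mathcal G$ consist of $p+1$ integers that are at least $3$. Define*
$$D_g=\sum_\beta\frac{M_{g,\beta}}{\beta!}\delta^{(\beta)}(\bar x-t),\qquad D=\sum_{g\in\mathcal G}\frac{D_g|_{v_4=\dots=v_g=0}}{\prod_{g'\in\mathcal G\setminus\{g\}}(g-g')}.$$
*Then*
$$D=\sum_{\beta_1,\beta_2,\beta_3}\ \prod_{i=1}^3\frac{\mu_{\beta_i}(v_i,t)}{\beta_i!}\ \delta^{(\beta_1+\beta_2+\beta_3)}(\sigma).\tag{4}$$

*Proof.* Let $\rho=O(\epsilon)$ be a series with polynomial coefficients, and let $c=y+\rho(c)$. Abhyankar's formula states that
$$f(c)=\sum_\beta\frac1{\beta!}\partial_t^\beta\big[f(t)\rho(t)^\beta\det(I-\nabla\rho(t))\big]_{t=y}.$$
To check it at any finite order, integrate $f(c(y))$ against a test function, substitute $y=t-\rho(t)$, expand the test function, and integrate by parts.

Take $y=\bar x$ and $\rho(t)=g^{-1}\sum_i\{U_i(t)-v_i\}$. By the homogeneity of $\delta$, the formula reads
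$$\delta(c-t)=\det\Big(\sum_{i\le g}W_i(t)\Big)\,\delta\Big(\sum_{i\le g}U_i(t)\Big).\tag{5}$$
Apply $\Pi$, so that the left side becomes $D_g$, and set $v_4=\dots=v_g=0$. Every term containing a factor from $U_i$ with $i\ge4$ disappears, because $U_i$ lies in the ideal generated by $v_i$ and $\Pi$ preserves that ideal.

Expand the determinant by assigning each of its $p$ rows to an atom. The atoms $4,\dots,g$ are interchangeable. Assignments that use exactly $j$ of them therefore contribute the falling factorial $(g-3)_j$ times an expression independent of $g$. For $j=p$ all rows come from different atoms, and $\Pi$ turns their determinant into $\det\bar W(t)$.

The restricted $D_g$ is thus a polynomial in $g$ of degree at most $p$, in which the coefficient of $g^p$ is
$$\det\bar W(t)\ \Pi\delta(U_1+U_2+U_3)=\Pi\delta(V_1+V_2+V_3).$$
The equality is the expansion in $\epsilon$ of the linear change-of-variables rule for $\delta$. The divided difference $D$ extracts this coefficient. Expanding about $\sigma$ gives (4). □

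*The scalar alternative.* Let $p=1$ and let $Y$ be the Heaviside function. Integrating (5) in $t$ from $+\infty$ gives $Y(c-t)=Y(\sum_iU_i)$, with no determinant. Apply $\Pi$, set $v_4=\dots=v_g=0$, and use $Y(\bar W^{-1}u)=Y(u)$. We obtain (4) with $Y$ in place of $\delta$, where now
$$D=\sum_\beta\frac{M_{g,\beta}}{\beta!}Y^{(\beta)}(\bar x-t)\Big|_{v_4=\dots=v_g=0}$$
for the single value $g=s_r$. The rest of the proof applies with $Y^{(\beta)}=\delta^{(\beta-1)}$ for $\beta\ge1$.

**Lemma 5 (Stable inversion).** *Let $b=(\mu_\beta)_{|\beta|=1}$ and $M=(M_{g,\beta})_{g\in\mathcal G,\,1\le|\beta|<J}$. There is a polynomial map $\Phi$ between finite-dimensional coefficient spaces, depending only on $(p,\mathcal G,J)$ and commuting with translations, such that $\Phi(M^{<J})=b+O(\epsilon^J)$.*

*Proof.* Write (4) as $D=\delta(\sigma)+\mathcal L\mu+\mathcal Q(\mu)$. Here $\mathcal Q$ collects the terms that are quadratic or cubic in $(\mu_\beta)_{|\beta|\ge1}$, and
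$$\mathcal L\mu=\sum_{|\beta|\ge1}\frac1{\beta!}\Big(\sum_{i=1}^3\mu_\beta(v_i,t)\Big)\delta^{(\beta)}(\sigma).$$

The map $\mathcal L$ is injective on finite families of polynomials satisfying (3). Indeed, suppose $\mathcal L\mu=0$ and take $\beta$ of maximal length with $\mu_\beta\ne0$. Multiply by $\sigma^\beta$, or by $\sigma^{\beta-1}$ in the scalar alternative. This removes all other terms and shows that $\sum_i\mu_\beta(v_i,t)=0$ on $\sigma=0$. Thus $\mu_\beta(\cdot,t)$ is odd and additive, hence linear. By (3) it is zero, a contradiction.

Choose a linear left inverse $\mathcal L^-$ for families that do not depend on $t$, and apply it coefficientwise in $t$ and $\epsilon$. Starting from $\mu^{(0)}=0$, iterate
$$\mu^{(j+1)}=\mathcal L^-\{D-\delta(\sigma)-\mathcal Q(\mu^{(j)})\}.$$
Since $\mu=O(\epsilon)$ and $\mathcal Q$ has no linear part, induction gives $\mu^{(j)}-\mu=O(\epsilon^{j+1})$. Replacing $M$ by $M^{<J}$ and dropping $|\beta|\ge J$ changes each iterate by $O(\epsilon^J)$.

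Let $\Phi$ return the components of $\mu^{(J)}$ with $|\beta|=1$. It is a finite composition of linear maps and products, so it is polynomial on inputs of degree at most $d_J$. A common translation fixes the $v_i$ and shifts $t$, and therefore commutes with every step. □

*Proof of Theorem 1.* Return to the numerical value $\epsilon=n^{-1/2}$, and put $\omega=\epsilon K^{-1/2}+\epsilon^J$. By Lemma 2, replacing fits by truncated roots changes the average of any fixed polynomial by $O_p(\epsilon^J)$. We make this replacement.

Each normalized Gram matrix in step 3 differs by $o_p(1)$ from a Gaussian Gram matrix. The eigenvalues of the latter are bounded below, by Assumptions 1 and 2. For each regressor $f$, Lemma 3 shows that
$$f(x_1,\dots,x_g)\{(c-\bar x)^\beta-M_{g,\beta}^{<J}\}$$
has mean $O(\epsilon^J)$. Its standard deviation is $O(\epsilon)$ because $|\beta|\ge1$. Independence across workers gives $\hat M=M^{<J}+O_p(\omega)$. Lemma 5 then gives $\hat b=b^{<J}+O_p(\omega)$, coefficientwise.

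As formal series,
$$x+b(x,0)=\Pi V\big|_{t=0}=\bar W(0)^{-1}\Pi Z_0,$$
which has expectation zero. Hence $x+b^{<J}(x,0)-Z_0$ has mean $O(\epsilon^J)$ and standard deviation $O(\epsilon)$.

Let $\Psi$ be the update map in step 5, and let $\bar Z_0=O_p(K^{-1/2})$ be the mean of $Z_0$ over all atoms. We have shown that $\Psi(0)=\bar Z_0+O_p(\omega)$. The polynomial $\Psi(t)-\Psi(0)$ has coefficients $O_p(\epsilon)$. Starting from $t_0=O_p(1)$, the iterates therefore satisfy
$$t_{j+1}=\bar Z_0+O_p(\omega+\epsilon|t_j|),$$
and so $t_J=\bar Z_0+O_p(\omega)$. Multiplying by $\epsilon$ and using (2) proves (1).

Finally, given $\alpha<1$, choose $R$ with $R(1-\alpha)>1/2$. Use the plain average when $K\le\sqrt m$ and Algorithm 1 otherwise. This attains $\alpha$. □

## B. Proof of Theorem 2

Keep $n=m/s_r$ and $\epsilon=n^{-1/2}$. Let $\gamma$ be a standard Gaussian vector, and let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density.

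**Lemma 6 (Smooth images).** *Let $F:\mathbb R^d\to\mathbb R^d$ be smooth near zero, with $B=\nabla F(0)$ invertible. The law of $\{F(\epsilon\gamma)-F(0)\}/\epsilon$ is within $O(\epsilon^J)$ in total variation of the signed density $\varphi_{BB^\top}\sum_{j<J}\epsilon^j\pi_j$. The polynomials $\pi_j$ depend only on the degree-$J$ Taylor polynomial of $F$.*

*Proof.* Let $\tilde F$ be the local inverse of $F-F(0)$. Apart from a part of exponentially small mass, the law has density $\varphi_I(\tilde F(\epsilon y)/\epsilon)\,|\det\nabla\tilde F(\epsilon y)|$. Expand in $\epsilon$ on $|y|\le\log n$. The remainder is at most $C\epsilon^J(1+|y|)^Ce^{-c|y|^2}$, and the mass outside this ball is below every power of $\epsilon$. □

**Lemma 7 (Realization as a sample mean).** *Fix $d$, $J$ and a degree bound. Let $F:\mathbb R^d\to\mathbb R^d$ be a polynomial map whose coefficients are sufficiently close to those of the identity. There are laws $P_n$ with mean $\mathbb EF(\epsilon\gamma)$ such that the mean of $n$ draws from $P_n$ is within $O(\epsilon^{J-1})$ of $F(\epsilon\gamma)$ in total variation. Each $P_n$ is the convolution of $N(0,I/2)$ with a law on a fixed finite set.*

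*Proof.* Write $Y=\{F(\epsilon\gamma)-F(0)\}/\epsilon=\sum_{j\ge1}\epsilon^{j-1}F_j(\gamma)$, with $F_j$ homogeneous of degree $j$. By Wick's formula, a joint cumulant of $F_{j_1}(\gamma),\dots,F_{j_k}(\gamma)$ is a sum over connected pairings. It therefore vanishes unless $\sum_ij_i\ge2(k-1)$. Consequently
$$\operatorname{cum}_k(Y)=\epsilon^{k-2}c_k(\epsilon)$$
for polynomials $c_k$, with $c_1=O(\epsilon^2)$. For $k\le J+1$ the $c_k(\epsilon)$ are close to the standard Gaussian cumulants, uniformly in $\epsilon\le1$.

Take the product Gauss–Hermite rule for $N(0,I/2)$ with $J+2$ nodes per coordinate. Its weights are positive, and it integrates the monomials of degree at most $J+1$ exactly. These monomials are linearly independent on the grid, so a small change of weights realizes any nearby moment vector. After adding an independent $N(0,I/2)$ variable, we thus obtain $\xi$ with cumulants $c_k(\epsilon)$ for $k\le J+1$. Let $P_n$ be the law of $F(0)+\xi$. It has the required mean.

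The variable $Y'=\epsilon\sum_{i\le n}\xi_i$ has the same cumulants as $Y$ through order $J+1$. Its characteristic function is bounded by $e^{-|u|^2/4}$. Expand its logarithm on $|u|\le\log n$ and invert. The density of $Y'$ is then $\varphi_{BB^\top}\sum_{j<J}\epsilon^j\pi_j'+O(\epsilon^J)$, uniformly in its argument. The Fourier transforms of the terms are the coefficients in $\epsilon$ of
$$\exp\Big(\sum_{k\le J+1}\epsilon^{k-2}c_k(\epsilon)[(iu)^{\otimes k}]/k!\Big).$$
Below order $J$ these are also the Taylor coefficients of $\mathbb Ee^{iu\cdot Y}$, since the higher cumulants of $Y$ are divisible by $\epsilon^J$. Thus $\pi_j'=\pi_j$, with $\pi_j$ as in Lemma 6.

Integrate over $|y|\le\log n$ and use the sub-Gaussian tails of $Y'$. The total variation distance is $O(\epsilon^J\log^dn)$. □

*Proof of Theorem 2.* It suffices to treat $p=1$, since independent Gaussian location coordinates can be appended. Fix an integer $D>2A+3$ and take $\Theta=[-1,1]$. An observation is $z\in\mathbb R^{D+1}$, with score
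$$\partial_t\ell(z,t)=S_z(t)=-t+\sum_{j=0}^Dz_jt^j.$$
A fit depends only on the sample mean of $z$. On a fixed neighbourhood of $z=0$ we have $|S_z'+1|\le1/2$ on $\Theta$, and the fit is the unique root of $S_z$, which lies in $(-1/2,1/2)$.

*The two laws.* For a small fixed $\kappa>0$, put $\phi(u)=u+\kappa u^{r+1}$. Define polynomials $\Gamma$ and $E$ by
$$\phi(S_z(t))=S_{\Gamma(z)}(t)+t^{D+1}E(z,t).\tag{6}$$
Let $F^-(z)=(z_0+\kappa z_0^2,z_1,\dots,z_D)$ and $F^+=\Gamma\circ F^-$. Both tend to the identity as $\kappa\to0$. Let $P^\pm$ be the laws given by Lemma 7 with $J=D$. They have bounded moments, covariance at least $I/2$, and means well inside the neighbourhood above. Both sequences are therefore regular.

*Separation.* The population score under $P^-$ is $\kappa\epsilon^2-t$, so $\theta_0^-=\kappa\epsilon^2$. For $z=F^-(\epsilon\gamma)$, the variable $S_z(\theta_0^-)$ is centered and equals
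$$\epsilon\gamma_0+\kappa\epsilon^2(\gamma_0^2-1)+O(\epsilon^3)$$
in every $L^k$. By (6), the population score under $P^+$ at $\theta_0^-$ is
$$\kappa\,\mathbb ES_z(\theta_0^-)^{r+1}+O(\epsilon^{2D+2}).$$
This is asymptotic to $\kappa\epsilon^2$ when $r=1$ and to $6\kappa^2\epsilon^4$ when $r=2$. The population score has bounded slope, so $|\theta_0^+-\theta_0^-|\ge cm^{-r}$.

*Indistinguishability.* Let $r=2$. For small $z,z'$, let $a,b,c$ be the roots of $S_z$, $S_{z'}$ and $S_z+S_{z'}$. They are smooth functions of $(z,z')$ that vanish at the origin.

Define $y$ by adding to $S_{\Gamma(z)}$ the affine interpolant of $t^{D+1}E(z,t)$ at $a$ and $c$, using the tangent line if $a=c$. Define $y'$ in the same way from $z'$, $b$ and $c$. Since $\phi$ is odd,
$$S_y(a)=0,\qquad S_{y'}(b)=0,\qquad S_y(c)+S_{y'}(c)=\phi(S_z(c))+\phi(S_{z'}(c))=0.$$
The half-block means $(y,y')$ thus give exactly the same three fits as $(z,z')$.

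The interpolation coefficients are polynomials that vanish to order $D$ in the nodes. Hence $(z,z')\mapsto(y,y')$ is smooth and has the same degree-$(D-1)$ Taylor polynomial as $(\Gamma,\Gamma)$. Take $z,z'$ to be independent copies of $F^-(\epsilon\gamma)$. By Lemma 6, $(y,y')$ is within $O(\epsilon^{D-1})$ in total variation of two independent copies of $F^+(\epsilon\gamma)$. For $r=1$, use the same argument with one block and a constant interpolant at $a$.

By Lemma 7, the two laws of one worker's fits differ by $O(\epsilon^{D-1})$. The transcript laws differ by $O(K\epsilon^{D-1})=o(1)$. The last claim of the theorem follows from Lemma 1 and the remark after Lemma 2. □

## C. Proof of Theorem 3

Put $h=2r+1$, $d=9r+4$ and $n_j=m/s_j$. By appending independent coordinates, we may assume $p=d+h$.

**Lemma 8 (Invisible curvature).** *For large $m$ there are probability laws $\nu^\pm$ on symmetric $h\times h$ matrices of norm at most $1/10$ with the following properties. For all $v_1,\dots,v_r\in\mathbb R^h$ and all smooth $f$,*
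$$\int\prod_{j=1}^r\det(I+G/n_j)\ f(Gv_1,\dots,Gv_r)\ d(\nu^+-\nu^-)=0.\tag{7}$$
*Moreover, $\|\int G\,d(\nu^+-\nu^-)\|\ge cm^{-2r}$.*

*Proof.* Let $\mathcal D$ be the constant-coefficient operator of order $h$ defined by $\mathcal De^{\operatorname{tr}BG}=\det(B)e^{\operatorname{tr}BG}$ for symmetric $B$. The function $f(Gv_1,\dots,Gv_r)$ depends only on linear forms $\operatorname{tr}BG$ with
$$B=\sum_j(\eta_jv_j^\top+v_j\eta_j^\top).$$
Every matrix in this linear space has rank at most $2r<h$. By the chain rule, $\mathcal D$ annihilates the function.

Fix a smooth probability density $\chi$ supported in $\|G\|\le1/10$, and put
$$\omega(G)=\frac{\mathcal D\chi(G)}{\prod_j\det(I+G/n_j)}.$$
Integration by parts proves (7) for the signed density $\omega$.

Let $B=\frac12\sum_js_j(\gamma_j\gamma_j^\top+\gamma_j'\gamma_j'^\top)$, where the $2r$ vectors are independent standard Gaussians in $\mathbb R^h$. Then $\prod_j\det(I+G/n_j)^{-1}=\mathbb Ee^{-\operatorname{tr}(BG)/m}$. Another integration by parts gives
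$$\int e^{-\tau\operatorname{tr}G}\omega\,dG=\mathbb E\Big[\det(B/m+\tau I)\int\chi(G)e^{-\operatorname{tr}\{(B/m+\tau I)G\}}dG\Big].$$
Almost surely $B$ is positive semidefinite of rank $h-1$. Setting $\tau=0$ gives $\int\omega=0$. Differentiating at $\tau=0$ gives
$$-\int\operatorname{tr}(G)\,\omega\,dG=m^{-2r}\,\mathbb E\Big[\operatorname{tr}(\operatorname{adj}B)\int\chi e^{-\operatorname{tr}(BG)/m}dG\Big]\ge cm^{-2r}.$$
Since $\int|\omega|$ is bounded, the normalized positive and negative parts of $\omega$ have both properties. □

*Proof of Theorem 3.*

**Step 1: the models.** Since $K/m^{4h}\to\infty$, we can choose $\lambda\to\infty$ so slowly that $\pi=\lambda m^hK^{-1/2}$ satisfies
$$K\pi^4\to0,\qquad K\pi^2m^{-2h-1/2}\to0.\tag{8}$$
Let $\theta=(u,w)$ range over the product of the closed unit balls of $\mathbb R^d$ and $\mathbb R^h$. An observation has the following independent components:

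- standard Gaussian $y\in\mathbb R^d$, $\xi\in\mathbb R^h$ and $\Xi\in\mathbb R^{h\times d}$;
- a polynomial $\zeta$ on $\mathbb R^d$ of degree $2\sum_js_j$, with independent standard Gaussian coefficients;
- a matrix $G$, drawn from $\nu^\pm$ with probability $\pi/m$ and equal to zero otherwise. In the first case the observation is called *marked*.

The criterion is
$$\ell=\Lambda\big[-\tfrac12|u-y|^2+a\zeta(u)\big]-\tfrac12|w|^2+w^\top(\xi+\Xi u)-\tfrac12(w-b)^\top G(w-b).$$
Here $|b|=m^{-1/2}$, and $b$ is an eigenvector of $\int G\,d(\nu^+-\nu^-)$ for an eigenvalue of largest modulus. For each $N$ we will choose $a\in(0,1]$ small, and then $\Lambda\ge1$ large.

With $\bar G=\mathbb EG$, we have $H=\operatorname{diag}(\Lambda I,I+\bar G)$, $u_0=0$ and $w_0=b-(I+\bar G)^{-1}b$. Up to the factor $(I+\bar G)^{-1}$ in its second component, $\psi$ equals
$$\big(y-u+a\nabla\zeta(u)+\Lambda^{-1}\Xi^\top w,\ \ \xi+\Xi u-w-G(w-b)\big).\tag{9}$$
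Assumptions 1 and 2 hold uniformly in $a$ and $\Lambda$.

Suppose the sample means of the Gaussian coefficients are below a small fixed constant $c_0$. The sample criterion is then strictly concave. Also, the identity plus the sample mean of (9) is a contraction of $\Theta$ into its interior, with constant at most $1/2$. The fit is its fixed point. Its distance from $\theta_0$ is at most twice the norm of the sample mean of (9) at $\theta_0$. The moment bounds now give Assumption 3, so both sequences are regular.

Since $\bar G^\pm\to0$ and
$$w_0^+-w_0^-=(I+\bar G^-)^{-1}(\bar G^+-\bar G^-)(I+\bar G^+)^{-1}b,$$
Lemma 8 gives $\sqrt N|\theta_0^+-\theta_0^-|\ge c\sqrt K\pi m^{-h}=c\lambda\to\infty$.

**Step 2: the limit $\Lambda=\infty$.** Consider one worker. For each sub-block $S$, let $u_S$ maximize the sum over $S$ of the bracketed term in $\ell$. Define $w_S$ by
$$|S|w_S+G_S(w_S-b)=\eta_S,\qquad G_S=\sum_{i\in S}G_i,\qquad\eta_S=\sum_{i\in S}(\xi_i+\Xi_iu_S).\tag{10}$$
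Given all $(y_i,\zeta_i)$, the vector $(\eta_S)$ is centered Gaussian with covariance $\Gamma\otimes I_h$, where
$$\Gamma_{SS'}=|S\cap S'|\,(1+u_S^\top u_{S'}).$$
In particular $\lambda_{\max}(\Gamma)\le Cm$. For a large fixed $C_0$, let $\mathcal E=\{\lambda_{\min}(\Gamma)>C_0/m\}$. We claim that, for sufficiently small $a$,
$$\Pr(\mathcal E^c)\le C'm^{-2h-1/2}.\tag{11}$$

First take $a=0$. Outside an event of exponentially small probability, $u_S=\bar y_S$ for all $S$. Each atom lies in $r$ strictly nested sub-blocks. Their vectors $\sqrt m\,\bar y_S$ form an $r\times d$ matrix whose columns are independent Gaussians with a fixed nonsingular covariance. The distance from any row to the span of the others is distributed as a constant multiple of a chi variable with $d-r+1=4h+1$ degrees of freedom.

Let $\varsigma$ be the least singular value among these matrices, over all atoms. It is at least $r^{-1/2}$ times the least such distance, so $\Pr(\varsigma\le\tau)\le C\tau^{4h+1}$. For any real vector $(z_S)$,
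$$z^\top\Gamma z\ge\sum_{i\le m}\Big|\sum_{S\ni i}z_Su_S\Big|^2\ge\frac{\varsigma^2}m\sum_S|S|z_S^2\ge\frac{\varsigma^2}{s_r}|z|^2.$$
This proves (11) at $a=0$. The $u_S$ converge pointwise as $a\to0$, so (11) persists for small $a$, with a larger constant.

**Step 3: the Hellinger bound.** Continue to condition on all $(y_i,\zeta_i)$. Let $Q_j^\pm$ be the law of $(w_S)$ given exactly $j$ marked observations, an event of probability $p_j\le\pi^j/j!$. Clearly $Q_0^+=Q_0^-=:Q_0$, and $p_0\ge1/2$ eventually.

We also have $Q_1^+=Q_1^-$. Suppose the marked observation lies in $S_1\supset\dots\supset S_r$ and has matrix $G$. If $\Gamma$ is nonsingular, (10) shows that the density of $(w_S)$ at a given point has the form
$$\prod_j\det(I+G/n_j)\ f(Gv_1,\dots,Gv_r),\qquad v_j=w_{S_j}-b,$$
with $f$ smooth. Equation (7) gives the equality. If $\Gamma$ is singular, add independent Gaussian noise to $\eta$ and let its variance tend to zero.

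With at most three marks, (10) gives $(|S|w_S)_S=(I+E)\eta+e$, where $\|E\|\le C/m$ and $|e|\le Cm^{-1/2}$. On $\mathcal E$, whitening by $(\Gamma\otimes I)^{-1/2}$ turns $E$ and $e$ into a matrix and a vector of norm at most $C/\sqrt{C_0}$. For large $C_0$, the Gaussian likelihood ratio relative to $Q_0$ is therefore bounded in $L^2(Q_0)$. By convexity, so are the likelihood ratios of $Q_2^\pm$ and $Q_3^\pm$.

Squared Hellinger distance is subadditive over sums of measures. On $\mathcal E$, the squared distance between the two conditional laws is thus at most
$$\frac1{p_0}\int\Big(\sum_{j=2}^3p_j\frac{d(Q_j^+-Q_j^-)}{dQ_0}\Big)^2dQ_0+2\sum_{j\ge4}p_j\le C\pi^4.$$
Off $\mathcal E$ it is at most $2\sum_{j\ge2}p_j\le C\pi^2$.

The conditioning variables have the same law in both models. By (11), the squared Hellinger distance for one worker is $O(\pi^4+\pi^2m^{-2h-1/2})$. This is $o(1/K)$ by (8). The two limiting transcript laws therefore have total variation distance tending to zero.

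**Step 4: finite $\Lambda$.** Let $\Omega$ be the open set of one worker's Gaussian coefficients on which all their sub-block means are below $c_0$, the $u_S$ are distinct, and $\Gamma$ is nonsingular. At $a=0$, the last two conditions hold almost surely whenever the first does. We may therefore choose $a>0$ so small that (11) holds and
$$\Pr(\Omega^c)\le Ce^{-cm}+1/(Km)=o(1/K).$$

Fix the matrices $G_i$. On $\Omega$, the implicit function theorem applied to (9) shows that the fits are smooth in the Gaussian coefficients and in $1/\Lambda\in[0,1]$. At $1/\Lambda=0$ they equal those of Step 2.

This limiting map has surjective derivative. To move one $u_S$ in any direction while fixing the others, add to every $\zeta_i$ a small multiple of
$$z^\top(u-u_S)\prod_{S'\ne S}|u-u_{S'}|^2,\qquad z\in\mathbb R^d.$$
For fixed $(u_S)$, the map $(\xi_i,\Xi_i)_i\mapsto(w_S)_S$ is affine and onto, because $\Gamma$ is nonsingular.

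Locally, then, the limiting map can be completed by extra coordinates to a diffeomorphism. The same completion works for large $\Lambda$. Change of variables and Scheffé's lemma show that the image laws converge in total variation on each such neighbourhood. A countable partition of $\Omega$ extends this to $\Omega$, and dominated convergence allows us to average over the $G_i$.

For each $N$, choose one finite $\Lambda$ such that, in both models, the law of a worker's fits is within $\Pr(\Omega^c)+1/(Km)$ of its limit. Summing over the $K$ workers and using Step 3 completes the proof. □
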